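# Learning from unspecific reinforcement with subquadratic memory: a worst-case exponent ½ + Θ(1/ln L) for structured Gaussian patterns with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pupil learning a perceptron with $N$ inputs answers $L$ patterns per session and is told only how many answers were wrong. For independent patterns, the two step Hebb rule of Kühn and Stamatescu has an error decaying at best as $\alpha^{-1/2}$, where $\alpha$ is the number of patterns per input. We ask which exponent can be guaranteed by pupils that carry $o(N^2)$ bits between sessions, when the patterns within a session may depend on each other. Our sessions are independent and identically distributed. Their patterns are Gaussian outside a bounded number of hidden directions, have a known sub-Gaussian joint law along these directions, and are separated with a margin. For $N\to\infty$, the best worst-case exponent of the mean error during training is $\frac12+\Theta(1/\ln L)$. A rule with $O(N\log N)$ bits achieves a gain of this order. The matching lower bound needs no complexity assumption and holds for unbiased, uncorrelated patterns.

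## 1 Introduction

A learning mechanism may be called elementary because it computes little, or because it retains little of what it has seen. Limits of the second kind can be proved without reference to a particular rule. We study them for a learner that is judged only on a whole series of decisions.

Kühn and Stamatescu [1] considered a perceptron that receives only its average error over a session of $L$ patterns. Their rule combines blind Hebbian association with unspecific reinforcement. For independent patterns they found power laws with parameter dependent exponents, the largest being $1/2$. Structured patterns were treated in [2], and paths of mutually dependent decisions were simulated in [3]. Such paths are the original motivation of the model, and we therefore allow dependence within a session.

Suppose that the pupil's rule fails in a small fraction $\varepsilon$ of the sessions. It can locate its mistakes by deliberately altering answers, but about $1/\varepsilon$ trials, nearly all of which cost an error, are needed to locate one. Locating $N$ mistakes costs $N/\varepsilon$ errors, whereas doing nothing costs about $\varepsilon\alpha N$. The balance again suggests the exponent $1/2$.

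We show that this exponent can be beaten for every $L$, in the class of environments described in the abstract. In a failed session at least one pattern in $L$ is misclassified, and in a successful session none is. This forces a non-Gaussian moment of order $O(\ln L)$, which a nonlinear association step can exploit without further trials. Conversely, we construct sessions with exactly one misclassified pattern whose hidden components have Gaussian joint moments up to order $c\ln L$. They prevent any pupil with subquadratic memory from gaining more than $O(1/\ln L)$ in the exponent.

The closest earlier work is on bandit classification and on learning with bounded memory. The balance between trials and inaction is familiar from apple tasting [4] and from the $O(\sqrt T)$ mistake bound of the Banditron [5]. The kernel method of [6] has a finite mistake bound, but this is superpolynomial in $N$ at our normalized margin, which is of order $N^{-1/2}$. Quadratic memory bounds for finding a separator in a stream appear in [7]. For a hidden non-Gaussian direction, memory bounds were proved at vanishing signal strength in [8]. Recently [9] showed, at constant strength, that $N^{2-O(1/m)}$ bits are needed with $O(N)$ samples when $m$ moments are matched. Our bound reaches order $N^2$, and it holds although the pupil may buy label information in an extensive number of sessions.

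Several of our tools are borrowed. Hiding a direction by matching moments comes from [10], and the role of logarithmic degree for one-sided errors appears in [11]. Our association step is a tensor power iteration from a weak initial estimate [12]. The stopped process and the high moment potential of section 6 follow Raz's method [13].

Section 2 defines the model and section 3 states the results. In section 4 we analyse the learning rule. Section 5 constructs the hard environment, and section 6 proves the lower bound. We conclude in section 7.

## 2 Perceptrons with limited memory under unspecific reinforcement

The teacher is a unit vector $B\in\mathbb R^N$. In session $q$ the pupil receives patterns $\xi^{(q,l)}$, $l=1,\dots,L$, gives answers $s^{(q,l)}=\pm1$, and is told
$$e_q=\frac1L\,\#\{l:\ s^{(q,l)}\ne \operatorname{sign}(B\cdot\xi^{(q,l)})\}.$$
The session *fails* if $e_q>0$. We study the mean error
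$$\bar\epsilon(\alpha)=\frac1T\sum_{q=1}^T\mathbb E\,e_q,\qquad T=\lfloor\alpha N/L\rfloor .$$

An *environment* consists of an integer $r$, a unit vector $b\in\mathbb R^r$ and a law $\pi$ for $L$ vectors $z_1,\dots,z_L\in\mathbb R^r$. None of these depends on $N$. A uniformly random $N\times r$ matrix $U$ with orthonormal columns is drawn once and hidden from the pupil. In each session we draw fresh $(z_l)\sim\pi$ and independent standard Gaussian vectors $g_l$, and set
$$\xi_l=Uz_l+(1-UU^{\mathsf T})g_l,\qquad B=Ub. \tag{1}$$
The environment is *$D$-regular* if
$$r\le D,\qquad \mathbb E\,e^{|z_l|^2/D^2}\le2,\qquad |b\cdot z_l|\ge 1/D\ \text{ almost surely}. \tag{2}$$
The dependence among $z_1,\dots,z_L$ is arbitrary.

A *pupil with $S$ bits* is in one of $2^S$ states between sessions. Within a session it has unlimited workspace and computing power, and it may inspect all $L$ patterns before answering. It knows $\pi,b,\alpha,N$ and $q$, and has free access to a random tape.

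Three points should be kept in mind.

a) The mean error includes deliberate errors. For a pupil that always answers according to its current hypothesis, it is the time average of the generalization error.

b) Subquadratic memory covers every network with $o(N^2/\log N)$ adjustable quantities of $O(\log N)$ bits each. At this precision it covers the rule of [1], with any control of its parameters.

c) Our patterns are real valued. The margin in (2), as in the perceptron convergence theorem, excludes the exactly Gaussian teacher fields of [1].

## 3 Results

In the memory bounds written with $O(\cdot)$, the constant may depend on $L$, $D$ and $\alpha$.

**Theorem 1.** *Let $L\ge2$ and $k=\lceil4\ln(32L)\rceil$. For every $D$ there is $C=C(L,D)$ with the following property. For every $\alpha\ge1$ and every $D$-regular environment there are pupils with $O(N\log N)$ bits such that*
$$\limsup_{N\to\infty}\bar\epsilon(\alpha)\le C\,\alpha^{-\frac12-\frac1{8k}} .$$

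**Theorem 2.** *There is an absolute constant $C_0$ such that, for integers $k\ge4$ and $L\ge e^{C_0k}$, the following holds with $D,c,\alpha_0>0$ depending only on $k$ and $L$. For every $\alpha\ge\alpha_0$ there is a $D$-regular environment in which all pupils with at most $cN^2/\alpha^2$ bits satisfy*
$$\liminf_{N\to\infty}\bar\epsilon(\alpha)\ge c\,\alpha^{-\frac12-\frac1{2k-2}} .$$
*For every $U$, its patterns have mean zero and obey the condition of [1],*
$$\langle\xi^{(q,l)}_i\xi^{(q',l')}_j\rangle=\delta_{ij}\delta_{ll'}\delta_{qq'}.\tag{3}$$

Call an exponent $p$ *attainable* for sessions of length $L$ if the conclusion of Theorem 1 holds with $C\alpha^{-p}$ on the right and with $o(N^2)$ bits. Let $p(L)$ be the supremum of the attainable exponents. Taking $k=\lfloor(\ln L)/C_0\rfloor$ in Theorem 2, we obtain absolute constants $c_1,c_2>0$ such that, for all large $L$,
$$\frac12+\frac{c_1}{\ln L}\ \le\ p(L)\ \le\ \frac12+\frac{c_2}{\ln L}. \tag{4}$$

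If the pupil were told each correct answer, the perceptron rule would give the exponent 1 with $N$ weights [14]. More memory also restores this exponent, up to a logarithm. We include the proof for comparison. It is a halving argument of a standard kind [5, 15].

**Proposition 3.** *In every $D$-regular environment, and for $\alpha\ge1$, pupils with $O(N^2\log N)$ bits achieve $\limsup_N\bar\epsilon(\alpha)\le C(L,D)\ln(4\alpha)/\alpha$.*

*Proof.* With probability tending to one all patterns have $|\xi|^2\le2N$, and we assume this. Rounding coordinates toward zero to multiples of $1/(2D\sqrt N)$ leaves a margin $1/(2D)$.

Let $\mathcal V$ be the set of weight vectors consistent with the counts of the stored sessions, weighted by the standard Gaussian measure. On each pattern the pupil follows the majority of $\mathcal V$ if the minority has relative weight below $1/(2L)$. Otherwise it tosses a coin. It stores a session if this removes at least a fraction $1/(4L)$ of $\mathcal V$.

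A failed session without coins removes at least half of $\mathcal V$. If a coin is tossed, a fraction at least $1/(2L)$ of $\mathcal V$ disagrees with the teacher on that pattern. Given the other answers, each such vector predicts the right count for at most one outcome of the coin. The session is thus stored with probability at least $1/2$. In expectation, failures are therefore at most twice as numerous as stored sessions.

The set $\mathcal V$ always contains $\varrho B+\mathcal C$, where $\mathcal C=\{w:|w\cdot\xi|<\varrho/(2D)\text{ for all patterns}\}$. By the symmetry of $\mathcal C$, its measure is at least $e^{-\varrho^2/2}$ times that of $\mathcal C$. By Šidák's inequality [16], an intersection of symmetric slabs has Gaussian measure at least the product of their measures. For $\varrho^2=16D^2N\ln(4\alpha)$ this product is at least $(1-\frac1{2\alpha})^{\alpha N}\ge e^{-N}$. Hence at most $C(L,D)N\ln(4\alpha)$ sessions are stored. ∎

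## 4 Coarse grained analysis of a two step rule

We prove Theorem 1, and may assume that $\alpha$ is large. Put
$$m=2k,\qquad p=\frac m{2m-1}=\frac12+\frac1{8k-2},\qquad \iota=\alpha^{-p/m},\qquad\sigma=\frac1{\ln\alpha},\qquad\kappa=\frac1D .$$
We write $a\lesssim a'$ if $a\le C(\ln\alpha)^Ca'$ with $C=C(L,D)$. Orthogonal projections are denoted by $\Pi$, and the monic Hermite polynomials of the standard Gaussian by $He_j$.

The pupil stores an orthonormal basis of a subspace $V$, initially $\{0\}$. Its weight vector is $J=\Pi_VB$; we explain below why it can compute this as $N\to\infty$. Its *default answer* is the sign of
$$h_l=J\cdot\xi_l+\sigma\zeta_l ,$$
where the $\zeta_l$ are private standard Gaussians. Let $\varepsilon$ be the probability that the default answers of a session contain an error. If $\varepsilon\le\alpha^{-p}$, the pupil gives default answers from then on. Otherwise it performs a *round*, which adds one vector to $V$.

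### Order parameters

New vectors are formed from Hebbian averages $(\beta N)^{-1}\sum f\,\xi_l$ over $\beta N$ sessions, at a fixed position $l$. The weight $f$ depends only on the $z$'s, on private randomness, and on scalar products of the patterns with stored vectors. Let $\mathcal H$ be the span of the stored vectors and the columns of $U$. The part of $\xi_l$ orthogonal to $\mathcal H$ is a standard Gaussian independent of $f$. By the law of large numbers, as $N\to\infty$,
$$\frac1{\beta N}\sum f\,\xi_l=\mathbb E[f\xi_l]+\text{noise}+o(1),\qquad \text{noise}\perp\mathcal H,\qquad|\text{noise}|^2\to\frac{\mathbb Ef^2}\beta . \tag{5}$$
We call $\mathbb E[f\xi_l]\in\mathcal H$ the signal.

Our weights are polynomially bounded and almost surely continuous. The norm and scalar products of the signal therefore depend continuously on the Gram matrix of the vectors spanning $\mathcal H$, as long as that matrix is nonsingular. The noise keeps it nonsingular.

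By induction, all Gram matrices converge in probability to constants determined by $\pi,b,\alpha$. The pupil knows these limits, including the coordinates of $J$ in its basis, and uses them for the choices made below. Rounding to $O(\log N)$ bits per coordinate does not change them. From now on all quantities denote their limits.

All fields have sub-Gaussian tails. The absolute value of a fixed polynomial in them thus has conditional expectation $\lesssim1$ on any event of probability at least $\alpha^{-2}$.

### The moments of failed and successful sessions

Assume $\varepsilon>\alpha^{-p}$. Divide the real line into intervals of length $\kappa/4$, with $0$ as an endpoint. For a position $l$ and an interval $I$ consider the events
$$\begin{aligned}
X&=\{h_l\in I,\ \text{default answer $l$ is wrong}\},\\
G_1&=\{h_l\in I,\ \text{some default answer is wrong}\},\\
G_0&=\{h_l\in I,\ \text{no default answer is wrong}\}.
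\end{aligned}$$
Summing over all pairs $(l,I)$ gives $\sum\mathbb P(X)\ge\varepsilon$ and $\sum\mathbb P(G_1)=L\varepsilon$. Pairs with $\mathbb P(X)<\mathbb P(G_1)/(4L)$ contribute at most $\varepsilon/4$ to the first sum. So do the intervals outside $[-\ln\alpha,\ln\alpha]$. We can therefore fix a pair with
$$\mathbb P(X)\ge \mathbb P(G_1)/(4L),\qquad \mathbb P(X)\gtrsim\varepsilon. \tag{6}$$

Write $\xi=(1-\Pi_V)\xi_l$. Let $y=\pm(J-B)$, with the sign of $I$, so that $y\perp V$ and $|y|\le1$. Let $a=\operatorname{dist}(0,I)+\kappa/2$. Since $y\cdot\xi=\pm(h_l-\sigma\zeta_l-B\cdot\xi_l)$, the margin gives
$$y\cdot\xi\ge a+\kappa/4\ \text{ on }X,\qquad y\cdot\xi\le a\ \text{ on }G_0, \tag{7}$$
unless $|\sigma\zeta_l|>\kappa/4$. This exception has probability at most $e^{-c\ln^2\alpha}$, and contributes $o(1)$ as $\alpha\to\infty$ to the conditional expectations below.

In particular $d=\mathbb E[\xi\mid X]$ satisfies $|d|\ge y\cdot d\ge a\ge\kappa/2$. Put $\hat d=d/|d|$, $u=\hat d\cdot\xi$ and
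$$Y_j^G=\mathbb E\big[He_j(u)\,\xi-He_j'(u)\,\hat d\ \big|\ G\big].$$
Note that $Y^X_0=d$.

**Lemma 4.** *There is $\eta=\eta(L,D)>0$ such that, if $\mathbb P(G_0)\ge\varepsilon$, then $|Y^G_j|\ge\eta$ for some $G\in\{G_0,G_1\}$ and some $0\le j<m$.*

*Proof.* Suppose not. Then for both events and every fixed polynomial $\psi$ of degree below $m$,
$$\big|\,\mathbb E[\psi(u)\xi-\psi'(u)\hat d\mid G]\,\big|=O(\eta). \tag{8}$$
Taking the scalar product with $\hat d$ shows recursively that the conditional moments of $u$ up to order $m$ are Gaussian up to $O(\eta)$. By (6) and $(2k-1)!!\le\sqrt2\,(2k/e)^k$, for small $\eta$,
$$|d|^m=\mathbb E[u\mid X]^m\le4L\,\mathbb E[u^m\mid G_1]\le 8L\,(2k/e)^k. \tag{9}$$

Now take
$$\psi=\Big(\frac{He_{k-1}}{\sqrt{(k-1)!}}+\frac{He_{k-2}}{\sqrt{(k-2)!}}\Big)^2\ge0 .$$
The Gaussian means of $\psi$ and $\psi'$ are $2$ and $2\sqrt{k-1}$. Take the scalar product of (8) with $y$, for $G=G_0$. Using (7) and $y\cdot\hat d\ge a/|d|$, we get
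$$a\,(2+O(\eta))+o(1)\ \ge\ \mathbb E[\psi(u)\,y\cdot\xi\mid G_0]\ \ge\ \big(2\sqrt{k-1}-O(\eta)\big)\frac a{|d|}-O(\eta).$$
As $a\ge\kappa/2$, this yields $|d|\ge\sqrt{k-1}-O(\eta)-o(1)$. Our choice of $k$ gives $(e/2)^k>32L$, so $(k-1)^k\ge k^k/4>8L(2k/e)^k$. For small $\eta$ and large $\alpha$ this contradicts (9). ∎

The next lemma shows that such a signal has a substantial component in the hidden subspace.

**Lemma 5.** *Let $G\in\{X,G_0,G_1\}$ have probability at least $\alpha^{-2}$, let $j<m$, and suppose that $Y=Y^G_j\ne0$. Then $w=Y/|Y|$ satisfies $|\Pi_Uw|\gtrsim|Y|$.*

*Proof.* Put $w_\perp=w-\Pi_Uw$. Since $w\perp V$, we have $w_\perp\cdot J=-\Pi_Uw\cdot J$. Given the $z$'s, the variable
$$\gamma=w_\perp\cdot\xi_l-(w_\perp\cdot J)\,\zeta_l/\sigma$$
is a centred Gaussian. It is uncorrelated with all the $h$'s and has covariance $w_\perp\cdot\hat d$ with $u$. The event $G$ is determined by the $z$'s and the $h$'s. Gaussian integration by parts therefore gives
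$$\mathbb E[He_j(u)\gamma\mid G]=(w_\perp\cdot\hat d)\,\mathbb E[He_j'(u)\mid G].$$
Substituting this in $|Y|=w\cdot Y$, we find
$$|Y|=\Pi_Uw\cdot\mathbb E\big[He_j(u)\,(Uz_l-J\zeta_l/\sigma)-He_j'(u)\,\hat d\ \big|\ G\big].$$
The last expectation has norm $\lesssim1$. ∎

### One round

**I. Reinforcement with trials.** For $\beta N$ sessions, whenever $h_l\in I$, the pupil reverses answer $l$ with probability $1/2$. It averages $f\xi$. Here $f=1-Le_q$ if it reversed the answer, $f=Le_q$ if it did not, and $f=0$ if $h_l\notin I$.

If the default answers contain $n$ errors, the first two values are $2\cdot\mathbf 1_X-n$ and $n$. Hence the mean of $f$ over the coin is $\mathbf 1_X$, and $\mathbb Ef^2\le L^2\varepsilon$. The signal in (5) is $\mathbb P(X)\,d$. By (6), any prescribed ratio $R$ of squared signal to squared noise is obtained with $\beta\lesssim R/\varepsilon$.

If $\mathbb P(G_0)<\varepsilon$, we take $R=1$. Each session fails with probability at most $2\varepsilon$, so there are $\lesssim N$ failures in expectation. The pupil adds the average to $V$, and the round ends.

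Otherwise we take $R=\iota/(1-\iota)$. The step then lasts $\lesssim N\iota/\varepsilon\le N\alpha^{1-p}$ sessions. The normalized average is
$$\hat v=\sqrt\iota\,\hat d+\sqrt{1-\iota}\,\hat n,$$
with a unit vector $\hat n$ orthogonal to $U$ and $V$. The pupil proceeds to step II.

**II. Nonlinear association.** Take $G$ and $j$ from Lemma 4. For $\beta N$ sessions the pupil gives default answers, so that $h_l$ and $e_q$ tell it whether $G$ occurred. It averages
$$\mathbf 1_G\,\big(He_j(\hat v\cdot\xi)\,\xi-He_j'(\hat v\cdot\xi)\,\hat v\big).$$

The bracket is the coefficient of $t^j/j!$ in $e^{t\hat v\cdot\xi-t^2/2}(\xi-t\hat v)$. Averaging over the independent Gaussian $\hat n\cdot\xi$ removes the component along $\hat n$ and replaces $t\hat v$ by $t\sqrt\iota\,\hat d$. The signal is therefore $\mathbb P(G)\,\iota^{j/2}\,Y^G_j$, while the squared noise is $\lesssim\mathbb P(G)/\beta$.

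Since $\mathbb P(G)\gtrsim\varepsilon$, signal and noise have equal norm for some $\beta\lesssim\iota^{-(m-1)}/\varepsilon$. Only a fraction $\varepsilon$ of these sessions fail, which makes $\lesssim N\iota^{-(m-1)}=N\alpha^{1-p}$ failures. The pupil adds the average to $V$ and discards $\hat v$.

*Proof of Theorem 1.* In either case the new vector is orthogonal to $V$. It is the sum of a multiple of some $Y^G_j$ with $|Y_j^G|\gtrsim1$ and a noise of equal norm, orthogonal to that signal and to $U$. By Lemma 5, each round increases $\operatorname{tr}(\Pi_V\Pi_U)$ by an amount $\gtrsim1$. This trace is at most $r\le D$. So after $\lesssim1$ rounds we must have $\varepsilon\le\alpha^{-p}$.

The expected number of failed sessions up to time $T$ is thus $\lesssim N\alpha^{1-p}$, whether or not the rounds are complete by then. Hence $\limsup_N\bar\epsilon\lesssim\alpha^{-p}$. The logarithms are absorbed because $p>\frac12+\frac1{8k}$. The number of stored vectors does not depend on $N$. ∎

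## 5 An environment with hidden exceptions

From now on $k$ and $L$ are as in Theorem 2, and $m=2k$. We write $\hat\mu(y)=\int e^{y\cdot z}\mu(dz)$.

The pupil sees the error count, so the moments must be Gaussian *conditionally on that count*. We arrange this with sessions that contain either no exceptional pattern or exactly one.

**Lemma 6.** *Let $t=3\sqrt m$. There are exchangeable probability laws $\mu_0,\mu_1$ on $\mathbb R^L$ with the following properties.*

*(i) Under $\mu_i$ exactly $i$ coordinates equal $t$, and the others lie in $[-2\sqrt m,2\sqrt m]$.*

*(ii) All joint moments of degree below $m$ are those of the standard Gaussian.*

*(iii) $\hat\mu_i(y)\le e^{|y|^2/2}$ for all $y\in\mathbb R^L$.*

*Proof.* Here $C$ denotes absolute constants, and $C_0$ is chosen large compared with them.

*One coordinate.* Let $Q_j$ be the $j$-point Gauss–Hermite quadrature law. We use its classical properties [17]. It is symmetric, is supported in $[-2\sqrt j,2\sqrt j]$, and has Gaussian moments below degree $2j$. Its even moments are at most the Gaussian ones, with deficit $j!$ in degree $2j$.

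Put $\rho=(Q_k+Q_m)/2$ and $\chi(y)=\min(|y|/\sqrt m,1)^m$. Then
$$\hat\rho(y)\le e^{y^2/2}\big(1-e^{-Cm}\chi(y)\big). \tag{10}$$
Indeed, for $|y|\le8\sqrt m$ the deficit is at least $k!\,y^m/(2\,m!)\ge\chi(y)/2$, and $e^{y^2/2}\le e^{32m}$. For larger $|y|$ we have $\hat\rho(y)\le e^{y^2/4}$. So we may take $\mu_0=\rho^{\otimes L}$.

Let $\tau$ be the signed measure with density $\sum_{j<m}He_j(t)He_j(z)/j!$ relative to $Q_m$. Then $\int f\,d\tau=f(t)$ for all polynomials $f$ of degree below $m$. Since $|He_j(z)|\le(|z|+\sqrt j)^j$, the density is at most $e^{12m}$ in absolute value. Moreover
$$\Delta(y):=|e^{ty}-\hat\tau(y)|\le e^{Cm}\chi(y)\,e^{y^2/2}. \tag{11}$$
For $|y|\le\sqrt m$ this follows from the Taylor remainder $(t|y|)^me^{t|y|}/m!$. For larger $|y|$ it follows from $t|y|\le(t^2+y^2)/2$.

*Inserting one exception.* Put $v_0=L^{-1/2}$, so that $\rho-v\tau\ge0$ for $0\le v\le v_0$. Define
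$$M_v=\sum_{j=1}^L(\rho-v\tau)^{\otimes(j-1)}\otimes\delta_t\otimes(\rho-v\tau)^{\otimes(L-j)},$$
$$M=\int_0^{v_0}M_v\,dv,\qquad\omega=(\rho-v_0\tau)^{\otimes L}.$$
With $\tau$ in place of $\delta_t$, the measure $M_v$ would be $-\frac d{dv}(\rho-v\tau)^{\otimes L}$. Hence $M+\omega$ has the moments (ii). So does $\int_0^1M_v\,dv$, because $(\rho-\tau)^{\otimes L}$ annihilates every monomial that omits a variable.

The same replacement, together with $0\le\hat\rho-v\hat\tau\le\hat\rho+v\Delta$ for $v\le v_0$, gives
$$\hat M(y)+\hat\omega(y)\le\prod_l\hat\rho(y_l)+\int_0^{v_0}\sum_j\Delta(y_j)\prod_{l\ne j}(\hat\rho+v\Delta)(y_l)\,dv=\prod_l(\hat\rho+v_0\Delta)(y_l).$$
Let $\chi_*=\max_l\chi(y_l)$. By (10), (11) and $L\ge e^{C_0k}$,
$$\hat M(y)+\hat\omega(y)\le e^{|y|^2/2}\big(1-e^{-Cm}\chi_*\big). \tag{12}$$

*Removing the remainder.* The measure $\omega$ contains no exception, so we must eliminate it. For a monomial $f$ of degree below $m$, the integral $\int f\,dM_v$ equals $(1-v)^{L-m}$ times a polynomial in $v$ of degree below $m$. Let $R$ be the unique polynomial of degree below $m$ such that
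$$\int_0^{v_0}(1-v)^{L-m}R\,\psi\,dv=\int_{v_0}^1(1-v)^{L-m}\psi\,dv$$
for all polynomials $\psi$ of degree below $m$.

Let $\eta=\max_{[0,1]}|R|$ and take $\psi=R$. The right side is at most $\eta\, e^{-\sqrt L/2}$. The left side is at least $\frac14\int_0^{1/L}R^2\ge L^{-Cm}\eta^2$. For the last inequality, expand $R$ in the Legendre polynomials of $[0,1/L]$, which are bounded by $(4L)^m$ on $[0,1]$. Since $m\le\ln L$, we obtain $\eta\le e^{-\sqrt L/4}$. Therefore
$$\mu_1=\int_0^{v_0}(1+R(v))\,M_v\,dv$$
is a probability law with properties (i) and (ii).

The difference $\Sigma=\mu_1-M-\omega$ has vanishing moments below degree $m$ and total variation at most $2e^{-\sqrt L/4}$. We claim that
$$\hat\Sigma(y)\le L^{Cm}e^{-\sqrt L/4}\,\chi_*\,e^{|y|^2/2}.$$
If $tL\max_l|y_l|\le1$, this follows from Taylor's formula. Otherwise $\chi_*\ge L^{-Cm}$, and it follows from $\hat\Sigma\le\eta\hat M$. The deficit in (12) absorbs this bound, which proves (iii). ∎

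We next smooth these laws. Let $Z=\sum_{j\ge1}a_jZ^{(j)}$, with independent $Z^{(j)}\sim Q_k$, $a_j\propto j^{-2}$ and $\sum a_j^2=1$. This variable is bounded and has Gaussian moments below degree $m$. The ratio $e^{-y^2/2}\,\mathbb Ee^{yZ}$ is less than $1$ for $y\ne0$, and at most $1-cy^m$ near $0$. The characteristic function of $Z$ at frequency $s$ is $O(e^{-c\sqrt{|s|}})$, as one sees from the factors with $j\ge C\sqrt{|s|}$. So $Z$ has a smooth density.

Let $\nu_i$ be the law of $\sqrt{1-\eta'}\,z+\sqrt{\eta'}\,(Z_1,\dots,Z_L)$, with $z\sim\mu_i$ and independent copies $Z_l$ of $Z$. Put $\theta=\frac52\sqrt m$. Choose $\eta'>0$ so small that ordinary coordinates stay below $\theta-1$ and the exceptional one stays above $\theta+1$. The density $\lambda_i$ of $\nu_i$ relative to the standard Gaussian is smooth and compactly supported. Constants may from now on depend on $k$ and $L$.

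**Lemma 7.** *For a standard Gaussian $g\in\mathbb R^L$, all $y\in\mathbb R^L$ and $0\le s\le1$,*
$$\Gamma(s,y):=\mathbb E\,\lambda_i(y+\sqrt{1-s}\,g)\le1+Cs^k .$$

*Proof.* For $s<1$,
$$\Gamma(s,y)=(1-s)^{-L/2}\int\exp\Big(\frac{2y\cdot z-s|z|^2-|y|^2}{2(1-s)}\Big)\nu_i(dz).$$
Expand at the origin, giving $y$ weight 1 and $s$ weight 2. Terms of weight $j$ involve only moments of degree at most $j$. With the Gaussian in place of $\nu_i$ the expression is identically 1. Hence
$$\Gamma=1+\Gamma_m(s,y)+O\big((|y|^2+s)^{(m+1)/2}\big),$$
where $\Gamma_m$ is a polynomial all of whose terms have weight $m$.

By (iii) and the properties of $Z$, we have $\Gamma_m(0,y)\le-c|y|^m$, and $\Gamma(0,y)<1$ for $y\ne0$. Young's inequality gives $\Gamma_m(s,y)\le-c|y|^m/2+Cs^k$. This proves the claim for $|y|\le y_0$ and small $s$, with some $y_0>0$.

As $|y|\to\infty$, $\Gamma$ tends to $0$ uniformly in $s\le1/2$. By compactness, $\Gamma\le1$ for $|y|\ge y_0$ and small $s$. For the remaining $s$ we use $\Gamma\le\sup\lambda_i$. ∎

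The hard environment has $r=2$ and a parameter $\varepsilon\le1/4$. A session has *type* $i=1$ with probability $\varepsilon$, and type $i=0$ otherwise. We draw $(\zeta_1,\dots,\zeta_L)\sim\nu_i$ and independent fair signs $\sigma_l$, and set
$$z_l=\sigma_l\,(1,\zeta_l),\qquad b=(\theta,-1)/\sqrt{1+\theta^2}.$$
This environment is $D$-regular with $D$ independent of $\varepsilon$. The random signs and the first two moments of $\nu_i$ give (3). The correct answer to pattern $l$ is $\sigma_l$, except at one uniformly distributed position $j$ in a session of type 1.

## 6 Analysis of pupils with subquadratic memory

We give the pupil the first column of $U$ free of charge. It can then read off the signs $\sigma_l$. After multiplying patterns and answers by them, we may assume that all $\sigma_l=1$. We fix this column, the signs and the random tape, so that the pupil becomes deterministic.

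The second column is a uniform point $x$ of the unit sphere in $\mathbb R^n$, where $n=N-1$. We write $dx$ for the uniform probability measure on this sphere. In each session the pupil sees an $L\times n$ matrix $A$ whose rows are the remaining parts of the patterns.

Let $\mathbb P_x$ be the law of the run given $x$. Under the reference law $\mathbb P_0$, the matrix $A$ is standard Gaussian and independent of $(i,j)$, and the count is computed from $(i,j)$ and the answers. For $i=0$, the position $j$ is a uniform dummy variable. The likelihood ratio of one session is $\lambda_0(Ax)$ if $i=0$. If $i=1$ it is
$$L\,\lambda_1(Ax)\,\mathbf 1\{(Ax)_j>\theta\},$$
whose average over $j$ is $\lambda_1(Ax)$.

For a constant $0<\iota\le1$, to be chosen at the end, put
$$K=e^{\iota n/4},\qquad\gamma=\iota^{k+1}n,\qquad\ell=\Big\lfloor\frac{\iota n}{8\ln L}\Big\rfloor,\qquad\delta=C_1\iota^k,$$
where $C_1=C_1(k,L)\ge1$ is large. All statements below hold for sufficiently large $n$.

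**Lemma 8.** *Let $\varphi\le K^4$ be a probability density on the sphere, and let $F(A)=\int\lambda_i(Ax)\varphi(x)\,dx$. Then*
$$\mathbb E_0F^\gamma\le e^{\gamma\delta},\qquad\mathbb E_0|F-1|\le3\delta .$$

*Proof.* The matrix $\int xx^{\mathsf T}\varphi\,dx$ has trace 1. Let $V$ be spanned by its eigenvectors with eigenvalue above $1/(\iota n)$, so that $\dim V\le\iota n$. Put $s(x)=|\Pi_Vx|^2$. Writing $x=g/|g|$ for a Gaussian $g$ and applying Jensen's inequality to $|g|^2$, we find
$$\int e^{ns(x)/4}dx\le\mathbb E\,e^{|\Pi_Vg|^2/4}\le2^{\iota n/2}.$$
The set $\{s>10\iota\}$ thus has uniform measure at most $e^{-2\iota n}$, and $\varphi$-measure at most $e^{-\iota n}$.

Given $A\Pi_V$, the vector $Ax$ is Gaussian with covariance $1-s(x)$ times the identity. Lemma 7 therefore gives, for *every* value of $A\Pi_V$,
$$\mathbb E_0[F\mid A\Pi_V]\le1+C\int s^k\varphi\,dx\le1+C\iota^k .$$

By the choice of $V$ and the Cauchy–Schwarz inequality, $F$ is a Lipschitz function of $A(1-\Pi_V)$ in the Frobenius norm, with constant $C/\sqrt{\iota n}$. A $\Lambda$-Lipschitz function of a standard Gaussian obeys $\mathbb Ee^{\gamma(F-\mathbb EF)}\le e^{\gamma^2\Lambda^2/2}$. Hence
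$$\mathbb E_0e^{\gamma(F-1)}\le\exp\big(C\gamma\iota^k+C\gamma^2/(\iota n)\big)\le e^{\gamma\delta}.$$
The first claim follows from $F\le e^{F-1}$. Jensen's inequality gives $\mathbb E_0(F-1)_+\le\delta+(\ln2)/\gamma$. The second claim follows because $\mathbb E_0F=1$. ∎

Call a session a *trial* if some answer is $-1$, and a *leak* if it is a trial of type 1. Except in a leak, the pupil's new state does not depend on $j$. Let $W_q$ consist of the pupil's state after session $q$ and the number $c_q$ of leaks so far.

For bookkeeping we stop the run when the pupil may know too much. Put $f_0=1$. Recursively, for states $w$ of positive reference probability, put
$$\tilde f_q(w,x)=\frac{\mathbb P_x(W_q=w,\ c_q\le\ell,\ \text{not stopped before session }q)}{\mathbb P_0(W_q=w)},\qquad f_q=\tilde f_q\,\mathbf 1\{\tilde f_q\le K\}.$$
The run is stopped after session $q$ if $c_q>\ell$ or if $\tilde f_q(W_q,x)>K$. We call the second case an *overflow*. Thus $f_q(w,x)\,\mathbb P_0(W_q=w)$ is the $\mathbb P_x$-probability of reaching $w$ without being stopped.

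**Lemma 9.** *Suppose that $\delta T_0\le\iota n/16$ and that the pupil has $S\le\iota^{k+2}n^2/16$ bits. Then, averaged over $x$, the probability of an overflow in the first $T_0$ sessions tends to zero.*

*Proof.* The quantity $\tilde f_q(W_q,x)$ is at most the $\mathbb P_0$-conditional expectation, given $W_q$, of $f_{q-1}(W_{q-1},x)$ times the likelihood ratio of session $q$. In particular $\tilde f_q\le CK$. In a leak the ratio is at most $L\lambda_1(Ax)$. In any other session we may average it over $j$. Therefore
$$L^{-c_q}\tilde f_q(W_q,x)\le\mathbb E_0\big[L^{-c_{q-1}}f_{q-1}(W_{q-1},x)\,\lambda_i(Ax)\ \big|\ W_q\big]. \tag{13}$$

Fix a subset $H$ of the sphere with measure $|H|\ge K^{-2}$. Put
$$\Phi_q=\frac{L^{-c_q}}{|H|}\int_Hf_q(W_q,x)\,dx,$$
and define $\tilde\Phi_q\ge\Phi_q$ in the same way from $\tilde f_q$. By (13), $\tilde\Phi_q\le\mathbb E_0[\Phi_{q-1}F\mid W_q]$, where $F$ is formed with the density $\varphi\propto f_{q-1}(W_{q-1},\cdot)\mathbf 1_H$.

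If $\Phi_{q-1}\ge1/K$, then $\varphi\le K^4$ and Lemma 8 applies. Otherwise $\Phi_{q-1}F\le1$, because $\lambda_i$ is bounded. Jensen's inequality gives $\mathbb E_0\tilde\Phi_q^\gamma\le e^{\gamma\delta}\,\mathbb E_0\Phi_{q-1}^\gamma+1$. Hence, for $q\le T_0$,
$$\mathbb E_0\tilde\Phi_q^\gamma\le(T_0+1)\,e^{\gamma\delta T_0}\le(T_0+1)\,K^{\gamma/4}. \tag{14}$$

For a state $w$ let $H_w=\{x:\tilde f_q(w,x)>K\}$. If $|H_w|\ge K^{-2}$, apply (14) with $H=H_w$. On the event $W_q=w$ we then have $\tilde\Phi_q\ge KL^{-\ell}\ge K^{1/2}$, so
$$\mathbb P_0(W_q=w)\le(T_0+1)K^{-\gamma/4}=(T_0+1)\,e^{-\iota^{k+2}n^2/16}.$$
There are at most $2^S(\ell+1)$ such states, and $T_0=O(n)$. Their total reference probability is thus $e^{-\Omega(n^2)}\le K^{-2}$. The probability of an overflow in session $q$ is therefore
$$\mathbb E_0\int_{H_{W_q}}\tilde f_q(W_q,x)\,dx\le CK\cdot2K^{-2}.$$
Summing over $q\le T_0$ proves the lemma. ∎

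*Proof of Theorem 2.* Choose $\iota$ so that $\delta=\varepsilon^2/200$, and let $T_0=\lceil\ell/\varepsilon^2\rceil$. Then $\delta T_0\le\ell/100\le\iota n/16$. Assume $S\le\iota^{k+2}n^2/16$, and let $n_f$ be the expected number of failures in the first $T_0$ sessions. We claim that
$$n_f\ge\ell/(10\varepsilon). \tag{15}$$

Whether session $q$ is a trial depends only on $W_{q-1}$ and $A$. Given its type $i$, the probability that it is a trial and that the run has not been stopped earlier equals
$$\mathbb E_0\Big[\mathbf 1_{\rm trial}\int f_{q-1}(W_{q-1},x)\,\lambda_i(Ax)\,dx\Big].$$
States with $\int f_{q-1}\,dx<1/K$ contribute at most $1/K$. For the other states the normalized density is at most $K^2$, so Lemma 8 applies. Since $\mathbb E_0\int f_{q-1}\,dx\le1$, the probabilities for $i=0$ and $i=1$ differ by at most $6\delta+1/K\le7\delta$.

Every trial of type 0 fails. The expected number of leaks up to and including the stopping session is therefore at most
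$$\varepsilon\Big(\frac{n_f}{1-\varepsilon}+7\delta T_0\Big)\le2\varepsilon n_f+\frac\ell{20}.$$
If (15) were false, this would be at most $\ell/4$. By Markov's inequality and Lemma 9, with probability at least $3/4-o(1)$ there would then be at most $\ell$ leaks in all $T_0$ sessions.

With probability $1-o(1)$ there are at least $3\ell/(4\varepsilon)$ sessions of type 1, and each of them that is not a leak fails. Since $\varepsilon\le1/4$, there would be at least $\ell/(2\varepsilon)$ failures with probability at least $1/2$. This contradiction proves (15).

Finally choose $\varepsilon$ so that $\iota/\varepsilon^2=\alpha/L$. Up to constants depending on $k$ and $L$, this means
$$\varepsilon\asymp\alpha^{-k/(2k-2)},\qquad\iota\asymp\alpha^{-1/(k-1)} .$$
For $\alpha\ge\alpha_0$ we have $\varepsilon\le1/4$, and $T_0\le T$ for large $N$. Since $(k+2)/(k-1)\le2$, the memory condition follows from $S\le cN^2/\alpha^2$. Each failed session has $e_q\ge1/L$. So (15) gives
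$$\liminf_{N\to\infty}\bar\epsilon(\alpha)\ge\frac{\iota}{80\,\varepsilon\,\alpha\ln L}=\frac{\varepsilon}{80\,L\ln L},$$
which is the assertion. ∎

## 7 Summary and Discussion

We have studied learning from error counts when the patterns of a session depend on each other, in the regular environments (1), (2). For the mean error during training and $N\to\infty$, the findings are these.

a) For every session length, an exponent strictly above $1/2$ can be guaranteed with $O(N\log N)$ bits. Reinforcement supplies a weak estimate at a high price in errors, and association amplifies it cheaply.

b) No pupil with $o(N^2)$ bits can guarantee a gain of more than order $1/\ln L$, whatever its architecture or computing time. The obstacle disappears with specific feedback or with $O(N^2\log N)$ bits.

In [1] the dependence of the exponent on $L$ was a property of one rule. Equation (4) shows that, in our class, it is a property of the problem itself. The lower bound can also be read as a plateau. By (15), a pupil whose initial rule fails in a fraction $\varepsilon$ of the sessions still has a mean failure rate of order $\varepsilon$ after about $N\varepsilon^{-2+2/k}$ sessions.

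The exponent $p(L)$ describes a guarantee that is uniform over environments, and the hard environment depends on $\alpha$. Theorem 2 uses dependence within a session and gives no bound for independent patterns. The constants in (4) are far apart, so we do not know $p(L)$ for the lengths $L=5$ and $10$ simulated in [1]. We also leave open whether Theorem 1 holds without the Gaussian background, or without knowledge of $\pi$ and $b$.
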